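# Confounded Twins of Smooth Time Series Models with Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

TiMINo causality (Peters, Janzing and Schölkopf, 2012) fits structural equations to a time series and declines to answer when the residuals are dependent. We study how much protection against hidden confounders any such check can give.

(1) *Construction:* Take any additive noise TiMINo whose functions and noise log-densities have bounded derivatives of all positive orders, for instance with logistic or Student noise. Its law is exactly the observed law of a second additive noise TiMINo, with finite order and finitely many hidden series, whose graph among the observed series can be prescribed freely. Every observed series of this fine-tuned twin has its own Laplace noise of a sufficiently small scale $\varepsilon$.

(2) *Sample size:* Consider such a model $X\to Y$, but let the smooth noise of $Y$ have tails of type $\exp(-|x|^\alpha)$ with $\alpha>1$. We ask for a test against all systems in which $X$ does not cause $Y$ and has additive noise with a $(1/\varepsilon)$-Lipschitz log-density. Under a moment condition, $\exp(\Theta(\varepsilon^{-\alpha/(\alpha-1)}))$ observations are necessary and sufficient as $\varepsilon\to0$. For a linear effect and Gaussian noise of variance $\sigma^2$, the logarithm of this number is asymptotic to $\sigma^2/(2\varepsilon^2\mathfrak m^2)$, where $\mathfrak m$ is the Mahler measure of the effect's lag polynomial.

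## 1 Introduction

Peters, Janzing and Schölkopf (2012), PJS for short, introduced time series models with independent noise (TiMINo). They prove that restricted model classes, such as additive noise, identify the causal graph without faithfulness when all series are observed. For hidden confounders they rely on a model check: the residuals should then be dependent, and their algorithm should stay undecided. They support this by experiments and leave a precise analysis open. They also ask for guidance on minimal sample sizes (their Section 5.3).

We address both points, under assumptions that favour the method. In our counterexamples the true system is itself an additive noise TiMINo of finite order, with continuous functions and noise densities. The only violation is that finitely many of its series are unobserved.

Sections 2 and 3 review what is known for iid data and for time series. Section 4 shows that every smooth model with exponential or heavier noise tails, in a sense made precise there, has an exact confounded twin. The identifiability theorem of PJS therefore has no extension to hidden series on this class, even for a method that may remain undecided. Section 5 treats lighter tails in the bivariate case and determines how many observations are needed to exclude a twin. Section 6 gives examples. The proofs are in the appendix.

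## 2 Confounders in iid data

For linear non-Gaussian models, confounders can be handled by independent component analysis (Hoyer et al., 2008). Janzing et al. (2009) study two nonlinear functions of one hidden scalar, each observed with additive noise. They prove a partial identifiability result for small noise and conjecture generic identifiability.

Later methods allow many hidden variables, but they exclude misleading residual independences by assumption. Maeda and Shimizu (2021) and Pham et al. (2026) impose a residual faithfulness condition. Schultheiss and Bühlmann (2024) use residual independence as a proxy for causal validity outside Gaussian and other pathological cases.

Robins et al. (2003) and Genin (2021) show that confounding obstructs finite-sample error guarantees. These are qualitative statements, based on sequences of confounded models that approach an unconfounded one.

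## 3 Confounders in time series: existing results

A *TiMINo* is a finite collection of real series, each of which obeys a time-invariant equation
$$X^j_t=f_j(\mathbf{PA}^j_t,N^j_t),\qquad t\ge1 .$$
The parents $\mathbf{PA}^j_t$ lie at times $t-p,\dots,t$, and the resulting *full time graph* is acyclic. The noise variables are jointly independent and identically distributed in $t$. Values at times $t\le0$ are unobserved initial values, independent of the noise. We consider the following question.

**Problem:** *Some series of a TiMINo are observed, and an additive noise model fits them perfectly. Must its arrows be causal, and how many observations does it take to be sure?*

### 3.1 Known approaches

Experiment 1 of PJS uses a linear hidden series that reaches two observed series with different delays. Their check notices the confounder, except in the memoryless Gaussian case. Geiger et al. (2015) prove identifiability results for linear non-Gaussian autoregressions with hidden components. Constraint-based methods allow nonlinear confounders and assume faithfulness (Entner and Hoyer, 2010; Gerhardus and Runge, 2020).

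### 3.2 Limitations of existing results

These results do not say which models a nonlinear confounder can imitate, or how long an imitation can last.

A classical tool is that a density $P$ contains independent Laplace noise if $\prod_v(1-\varepsilon^2\partial_v^2)P\ge0$ (see Stefanski and Carroll, 1990). Two difficulties arise for time series. First, one value of $\varepsilon$ must work for infinitely many dependent coordinates. Second, what remains after removing the noise must be generated by finitely many structural equations of finite order. We resolve both with auxiliary variables, an idea from Monte Carlo simulation (Tanner and Wong, 1987; Edwards and Sokal, 1988).

## 4 Confounded twins

**Definition 1.** A smooth function is *tame* if each of its derivatives of order at least one is bounded. A density $e^{-\psi}$ is *tame* if $\psi$ is tame. It has *tail exponent* $\alpha>1$ and *scale* $\sigma>0$ if $\psi$ is smooth and, as $|x|\to\infty$,
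$$\psi'(x)\sim \operatorname{sign}(x)\,|x|^{\alpha-1}/\sigma^\alpha,\qquad \psi^{(k)}(x)=O(|x|^{\alpha-1})\quad\text{for each }k\ge2 .$$
Throughout, $\beta=\alpha/(\alpha-1)$.

Linear functions, sines, tanh networks and finite sums of Gaussian kernels are tame. So are the logistic, Student and Cauchy densities. The law $\mathcal N(0,\sigma^2)$ has tail exponent $2$ and scale $\sigma$. We write Laplace$(\varepsilon)$ for the density $e^{-|x|/\varepsilon}/(2\varepsilon)$.

The model to be imitated is a TiMINo
$$X^j_t=g_j(\mathbf{PA}^j_t)+M^j_t,\qquad j=1,\dots,d, \tag{1}$$
with tame $g_j$. Feedback and instantaneous effects are allowed.

**Theorem 1.** *Choose any acyclic, time-invariant full time graph $\mathcal G'$ of finite order on the same $d$ series. Choose any tame functions $f_j$ of its parent sets $\mathbf{PA}'^{j}_t$, and let $\eta>0$. Suppose that either*

*(i) all noise densities in (1) are tame, or*

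*(ii) each of them is tame or has tail exponent $\alpha$.*

*Then for every sufficiently small $\varepsilon>0$ there is an additive noise TiMINo of finite order, with continuous functions and finitely many hidden series, whose observed series obey*
$$X^j_t=b_t\,f_j(\mathbf{PA}'^{j}_t)+H^j_t+N^j_t,\qquad N^j_t\sim\mathrm{Laplace}(\varepsilon). \tag{2}$$
*No hidden series has an observed parent. The terms $H^j_t$ and $b_t\in[0,1]$ are functions of finitely many past values of the hidden series, and $\mathbf P(b_t=1)\ge1-\eta$. If the directed paths of $\mathcal G'$ have bounded length, one can take $b_t\equiv1$.*

*In case (i), the observed process has exactly the law of (1), and the twin can be chosen stationary if (1) is. In case (ii), the two laws of $(\mathbf X_1,\dots,\mathbf X_T)$ have total variation distance at most $T\exp(-c\,\varepsilon^{-\beta})$, with $c>0$ independent of $T$ and $\varepsilon$.*

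Regarding (i): With $f_j=0$, no observed variable influences anything. With other choices the arrows between series can be reversed and given any strength. In each case, every procedure has the same output distribution on the twin as on (1), at every sample size. A procedure that finds the graph of (1) with probability 95% therefore reports that graph for the twin with probability 95%. This includes the full and the partial discovery method of PJS, with any regression method and any independence test.

Time structure does not prevent this. The hidden series are a copy of (1) that runs a few steps ahead, together with some white noise series. Each white noise series can be replaced by an AR(1) series that has it as its innovation. Hence, if (1) and $\mathcal G'$ have own lags in every component and no feedback between components, the entire twin can be given these properties too.

Regarding (ii): For Gaussian residuals the twin stays undetectable for $\exp(c'/\varepsilon^2)$ observations, for any $c'<c$. The next section shows that the exponent $\beta$ cannot be improved.

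The idea of the construction is the following. Each factor of the joint density receives noisy copies of its arguments, drawn so that all variables become conditionally independent given the copies. We then redraw every variable from its conditional law. This leaves the joint law unchanged, and each one-dimensional conditional law contains Laplace noise of a fixed scale.

## 5 Minimal sample sizes

Consider the bivariate model
$$X_t=g_X(X_{t-1},\dots,X_{t-p})+M^X_t,\qquad 
Y_t=g\big((X_{t-k})_{k\in\mathcal K},Y_{t-1},\dots,Y_{t-p}\big)+M_t, \tag{3}$$
where $\emptyset\ne\mathcal K\subseteq\{0,\dots,p\}$. Throughout this section we assume that

- $g_X$, $g$ and the density of $M^X_t$ are tame;
- the slopes $L_k=\sup|\partial g/\partial x_{t-k}|$ are positive for $k\in\mathcal K$;
- $\sup_{t>-p}\mathbf E(|X_t|^\kappa+|Y_t|^\kappa)<\infty$ for some $\kappa>0$.

**Definition 2.** Let $\mathcal C_\varepsilon$ be the class of all TiMINos, of any order, that consist of $X$, $Y$ and finitely many hidden series and satisfy:

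(a) the noise of $X$ is additive and has a $(1/\varepsilon)$-Lipschitz log-density;

(b) no directed path leads from any $X_s$ to any $Y_t$.

Let $T^*(\varepsilon)$ be the least $T$ for which some test based on $(X_t,Y_t)_{1\le t\le T}$ reports "$X\to Y$" with probability at least $0.9$ under (3), and at most $0.05$ under every member of $\mathcal C_\varepsilon$.

Condition (a) says that the putative cause has private noise on a scale of at least $\varepsilon$. Model (3) itself satisfies (a) for small $\varepsilon$, so the test has to refute (b). The other equations of a member of $\mathcal C_\varepsilon$ may be arbitrary.

If $M_t$ has a tame density, Theorem 1 gives $T^*(\varepsilon)=\infty$ for all small $\varepsilon$. Lighter tails make $T^*$ finite.

### 5.1 Nonlinear effects

**Theorem 2.** *Let $M_t$ have tail exponent $\alpha$ and scale $\sigma$. Put $L_\Sigma=\sum_{k\in\mathcal K}L_k$ and $k_0=\min\mathcal K$. As $\varepsilon\to0$,*
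$$\frac{1+o(1)}{\alpha}\Big(\frac{\sigma}{\varepsilon L_\Sigma}\Big)^{\beta}\ \le\ \log T^*(\varepsilon)\ \le\ \frac{1+o(1)}{\alpha}\Big(\frac{\sigma}{\varepsilon L_{k_0}}\Big)^{\beta}.$$
*In particular, the bounds agree when $X$ acts on $Y$ at a single lag.*

The test behind the upper bound looks only at extreme values of $Y$. Under (a) and (b), conditioning on $Y$ cannot make two nearby values of $X$ differ much in likelihood. Under (3), a sufficiently extreme value of $Y$ does.

### 5.2 Linear effects

With several lags, the competing system can use the memory of $X$ to cancel part of the effect of its noise. For linear effects and Gaussian residuals we determine exactly how much this helps.

**Theorem 3.** *Suppose that*
$$Y_t=\varphi(Y_{t-1},\dots,Y_{t-p})+\sum_{k=0}^p a_kX_{t-k}+M_t,\qquad M_t\sim\mathcal N(0,\sigma^2),$$
*with $a(z)=\sum_k a_kz^k\not\equiv0$. Then, as $\varepsilon\to0$,*
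$$\log T^*(\varepsilon)\sim\frac{\sigma^2}{2\,\varepsilon^2\,\mathfrak m^2},\qquad\text{where}\quad \mathfrak m=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|a(e^{i\omega})|\,d\omega\Big).$$

Thus the relevant strength of a causal filter is the geometric mean of its gain, that is, its Mahler measure. The lower bounds in Theorems 2 and 3 use only members of $\mathcal C_\varepsilon$ that have continuous functions and additive noise with a density in every equation.

### 5.3 Weaknesses

(i) The twins are fine-tuned and in general not faithful. They are compatible with generic identifiability and with the experiments of PJS. What they show is that fine-tuning must be excluded by assumption, because every model in the tame class can arise from it.

(ii) The scale $\varepsilon$ must be small relative to the given model, and several hidden series are used. In particular, we do not settle the conjecture of Janzing et al. (2009) on one hidden scalar.

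(iii) The test in the upper bounds is tailored to the model (3). Its purpose is to show that the lower bounds are tight in the stated sense.

## 6 Examples

In all examples the initial values are zero.

**Example 1: Reversal.** Let $X_t=0.8X_{t-1}+M^X_t$ and $Y_t=0.4Y_{t-1}+\sin X_{t-1}+M_t$, with logistic noise. Exactly the same process is produced by a system of the form
$$Y_t=H^Y_t+N^Y_t,\qquad X_t=3\tanh Y_{t-1}+H^X_t+N^X_t .$$
In this system an intervention on $X$ leaves $Y$ unchanged, while an intervention on $Y$ moves $X$.

**Example 2: Gaussian residuals.** Take $M_t\sim\mathcal N(0,1)$ in Example 1. The arrow can now be certified against $\mathcal C_\varepsilon$, and $\log T^*(\varepsilon)\sim1/(2\varepsilon^2)$.

**Example 3: Several lags.** Replace the sine in Example 2 by $X_{t-1}+2X_{t-2}$. Then $L_{k_0}=1$, $\mathfrak m=2$ and $L_\Sigma=3$, so the true constant lies strictly between the bounds of Theorem 2. For $a(z)=(1+z)^p$ the coefficients sum to $2^p$, yet $\mathfrak m=1$. To leading order in $\log T^*$, this filter is as hard to certify as a single coefficient equal to one.

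## 7 Conclusions and Future Work

For additive noise models with tame functions and tame noise, no model check can exclude confounding. In the bivariate setting of Section 5, light tails in the effect make it possible, at a cost that is exponential in a power of $1/\varepsilon$. That power diverges as the tail exponent decreases to one.

Three questions remain open. (1) What is the least number of hidden series in a twin with smooth functions? (2) Can the factor $b_t$ be removed for contractive prescribed mechanisms? (3) What replaces the Mahler measure for nonlinear effects at several lags?

## 8 Appendix

If $F\in C^2(\mathbb R)$ and $F,F',F''$ are bounded, two integrations by parts give
$$\mathrm{Laplace}(\delta)*(F-\delta^2F'')=F. \tag{4}$$
Let $\ell_\delta(x)=(1+|x|/\delta)e^{-|x|/\delta}/(4\delta)$, the convolution of Laplace$(\delta)$ with itself. It is $C^2$, and direct differentiation gives
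$$|\ell_\delta'|\le\ell_\delta/\delta,\qquad|\ell_\delta''|\le\ell_\delta/\delta^2. \tag{5}$$

**Lemma 1.** *Let $R=(R_v)_{v\in I}$, with $I$ finite, have density $\prod_aF_a(r_{S_a})$. The finitely many factors are positive, smooth, and bounded together with each of their derivatives. The sets $S_a$ may contain coordinates outside $I$, which are frozen at constants. Suppose that positive numbers $\delta_{a,v}$ and $\varepsilon_v$ satisfy*
$$G_a:=\prod_{v\in S_a}(1-\delta_{a,v}^2\partial_v^2)^2F_a>0,\qquad \varepsilon_v\sum_{a:\,v\in S_a}\delta_{a,v}^{-1}<1\quad(v\in I). \tag{6}$$
*Carry out the following steps.*

1. *Given $R$, draw independent vectors $Z_a\in\mathbb R^{S_a}$ with densities $G_a(z)\prod_{v\in S_a}\ell_{\delta_{a,v}}(z_v-R_v)/F_a(R_{S_a})$.*
2. *Let $\pi_v$ be the probability density proportional to $r\mapsto\prod_{a:\,v\in S_a}\ell_{\delta_{a,v}}(Z_{a,v}-r)$. Draw the $H_v$ independently from the densities $\pi_v-\varepsilon_v^2\pi_v''$.*
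3. *Draw $N_v\sim\mathrm{Laplace}(\varepsilon_v)$, independently of each other and of everything else.*

*Then $H+N$ has the law of $R$.*

**Proof.** Applying (4) twice in each coordinate gives $F_a(r)=\int G_a(z)\prod_v\ell_{\delta_{a,v}}(z_v-r_v)\,dz$. So step 1 uses probability densities. The factors $F_a$ cancel in the joint density of $(R,Z)$, which is
$$\prod_aG_a(z_a)\prod_{v\in S_a}\ell_{\delta_{a,v}}(z_{a,v}-r_v).$$
Given $Z$, the $R_v$ are therefore independent with densities $\pi_v$.

By (5) and the product rule, $|\pi_v''|\le(\sum_a\delta_{a,v}^{-1})^2\pi_v$. By (6), the function $\pi_v-\varepsilon_v^2\pi_v''$ is positive, and it integrates to one. By (4), the variables $H_v+N_v$ are also independent given $Z$, with densities $\pi_v$. ∎

**Lemma 2.** *Fix $m$, $C$, $\theta\in(0,1)$ and $c_1,\dots,c_m>0$. For all sufficiently large $\Lambda$ the following holds. Let $F=e^\phi$ on $\mathbb R^m$, where $|\partial_v\phi|\le c_v\Lambda$ and all derivatives of $\phi$ of orders $2,\dots,4m$ are bounded by $C\Lambda$. Then $\prod_v(1-\delta_v^2\partial_v^2)^2F>0$ for $\delta_v=\theta/(c_v\Lambda)$.*

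**Proof.** For a multi-index $\mu\neq0$, the ratio $\partial^\mu F/F$ equals $\prod_v(\partial_v\phi)^{\mu_v}$ plus finitely many products of at most $|\mu|-1$ derivatives of $\phi$. These products are $O(\Lambda^{|\mu|-1})$. The coefficient of $\partial^\mu$ in the operator is $O(\Lambda^{-|\mu|})$. Hence, uniformly on $\mathbb R^m$,
$$\frac1F\prod_v(1-\delta_v^2\partial_v^2)^2F=\prod_v\big(1-\delta_v^2(\partial_v\phi)^2\big)^2+O(1/\Lambda)\ge(1-\theta^2)^{2m}-O(1/\Lambda).\qquad∎$$

**Lemma 3.** *Let $q=e^{-\psi}$ have tail exponent $\alpha$ and scale $\sigma$. For large $\Lambda$ there is a density $q_\Lambda=e^{-\psi_\Lambda}$ with $|\psi_\Lambda'|\le\Lambda$ and $|\psi_\Lambda^{(k)}|\le C_k\Lambda$ for $k\ge2$, where $C_k$ does not depend on $\Lambda$, such that*
$$\mathrm{TV}(q,q_\Lambda)\le\exp\big(-(1+o(1))(\sigma\Lambda)^\beta/\alpha\big).$$

**Proof.** Let $x_0$ be maximal with $|\psi'|\le\Lambda$ on $[-x_0-1,x_0+1]$. Then $(x_0/\sigma)^{\alpha-1}\sim\sigma\Lambda$, so $\psi(\pm x_0)\sim(\sigma\Lambda)^\beta/\alpha$.

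Fix a smooth function $\iota$ with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$\chi(x)=\int_0^x\iota(|s|-x_0)\,ds,\qquad\tilde\psi(x)=\psi(0)+\int_0^x\psi'(\chi(s))\,ds .$$
Since $|\chi|\le x_0+1$, the chain rule gives the required derivative bounds for $\tilde\psi$.

We have $\tilde\psi=\psi$ on $[-x_0,x_0]$. Outside this interval both functions increase outwards with slope at least one, if $\Lambda$ is large. So $e^{-\psi}$ and $e^{-\tilde\psi}$ each have mass at most $e^{-\psi(x_0)}+e^{-\psi(-x_0)}$ there. Normalizing $e^{-\tilde\psi}$ gives $q_\Lambda$. ∎

**Proof of Theorem 1.** Let $p\ge1$ bound the orders of (1) and of $\mathcal G'$. Put $\Lambda=c_0/\varepsilon$, with $c_0$ chosen below.

In case (i), let $\tilde{\mathbf X}$ be a copy of (1). In case (ii), obtain $\tilde{\mathbf X}$ from (1) by replacing each non-tame noise density $q$ by $q_\Lambda$ and keeping the initial values. By Lemma 3 and a coupling of the noise variables, this changes the law up to time $T$ by at most $T\exp(-c\varepsilon^{-\beta})$. It remains to reproduce $\tilde{\mathbf X}$ exactly. Write $q_j$ for its noise densities, and set $\tilde{\mathbf X}_t=0$ for $t\le-p$.

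*Step 1: a change of variables with finite memory.* For a two-sided sequence $x$, define
$$r^j_t=x^j_t-b_tf_j(\mathbf{pa}'^{j}_t). \tag{7}$$
We choose $b$ and an integer $n$ so that $x_t$ can be recovered from the window $(r_s,b_s)_{t-n\le s\le t}$. The recovery rule is to solve (7) forward from time $t-n$, using zeros as starting values.

If the paths of $\mathcal G'$ have bounded length, take $b\equiv1$, and take $n$ so large that the window contains all ancestors of $x_t$.

Otherwise let $(E^0_t)_{t\in\mathbb Z}$ be Gaussian white noise, independent of $\tilde{\mathbf X}$. Write $[x]=\min(1,\max(0,x))$ and put
$$b_t=\prod_{s=t-p+1}^{t}[e_0-E^0_s]\ \cdot\max_{t-n\le s\le t-p}[E^0_s-e_0].$$
Choosing first $e_0$ and then $n$ large gives $\mathbf P(b_t=1)\ge1-\eta$. If $b_t=0$, then $x_t=r_t$ and the rule is correct. If $b_t>0$, some $s\in[t-n,t-p]$ has $E^0_s>e_0$. Then $b_s=\dots=b_{s+p-1}=0$, which erases the starting values, so the rule is again correct.

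*Step 2: factorization.* Let $\tilde R$ be the image of $\tilde{\mathbf X}$ under (7). Condition on $E^0$ and on the initial values. The map (7) is triangular with unit diagonal in a topological order of $\mathcal G'$. So $(\tilde R_1,\dots,\tilde R_T)$ has density $\prod_{t=1}^TF_t$, where
$$F_t=\prod_jq_j\big(x^j_t-g_j(\mathbf{pa}^j_t)\big)$$
and $x$ is expressed by the recovery rule.

With $K=n+p$, the factor $F_t$ is a fixed function of $(r_s,b_s)_{t-K\le s\le t}$. It has $m=d(K+1)$ arguments $r^j_s$, of which those with $s\le0$ are frozen.

Compositions of tame functions are tame. Hence, for large $\Lambda$, all $r$-derivatives of $\log F_t$ of orders $1,\dots,4m$ are bounded by $C\Lambda$, with $C$ independent of $b$ and $\Lambda$. A density with a Lipschitz logarithm is bounded, so $F_t$ and each of its derivatives are bounded.

*Step 3: resampling.* Lemma 2 with $\theta=1/2$ gives the first condition in (6) for $\delta=1/(2C\Lambda)$ and small $\varepsilon$. Each coordinate lies in at most $K+1$ factors. So the second condition holds with $\varepsilon_v=\varepsilon$ if $2C(K+1)c_0<1$.

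Carry out the steps of Lemma 1 for all $t\ge1$. The outputs up to time $T$ coincide with those of the finite construction with horizon $T+K$. Hence $H+N$ has the same conditional law as $\tilde R$.

Now solve (2), starting from the initial values of $\tilde{\mathbf X}$. This inverts (7). The solution therefore has the law of $\tilde{\mathbf X}$, jointly with the initial values.

*Step 4: structural equations.* Realize the draws in steps 1 and 2 of Lemma 1 by successive conditional quantile transforms of $m+d$ further Gaussian white noise series. The densities involved are positive and jointly continuous in their arguments and parameters. Locally in the parameters, they are dominated by a constant times a product of densities $\ell_\delta$. Their conditional distribution functions are thus jointly continuous and strictly increasing, so the quantile transforms are continuous.

Let $E$ collect all white noise series. Then $H_t$ and $b_t$ are fixed continuous functions of finitely many values of $(\tilde{\mathbf X},E)$, at times up to $t+K$. Declare the hidden series at time $t$ to be $(\tilde{\mathbf X}_{t+K+1},E_{t+K+1})$. They obey additive noise equations without observed parents. Their noise variables and $N$ are jointly independent, and independent of the initial values. Together with (2), they form the required TiMINo.

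Finally, suppose that (1) is stationary and we are in case (i). By Step 1, from some time on all variables are fixed functions of a sliding window of the stationary process $(\tilde{\mathbf X}_t,E_t,N_t)_{t\ge1}$. Moving the origin to that time gives a stationary twin with the same observed law. ∎

**Lemma 4.** *Fix a $C^1$ function $g_*(u,v)$ with $L=\sup|\partial_vg_*|\in(0,\infty)$, and a density $e^{-\psi}$ with tail exponent $\alpha$ and scale $\sigma$. For each $\varepsilon$, cut time into consecutive windows of equal length, at most polynomial in $1/\varepsilon$. In window $n$, let*

- *$V_n$ be a value $X_s$;*
- *$U_n$ be a vector of values of $Y$ and of values of $X$ before time $s$;*
- *$W_n$ be a function of the values of $Y$.*

*The entries of $(U_n,V_n)$ are distinct variables at fixed positions among the first $p+1$ time points of the window. Suppose that under (3)*
$$W_n=g_*(U_n,V_n)+\Gamma_n+\Delta_n .$$
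*Here $\Gamma_n$ has density $e^{-\psi}$ and is built from noise in window $n$ and possibly fresh external randomness. It is independent of $(U_n,V_n)$ and everything before the window, jointly. Suppose also that $\varepsilon^\beta\log\sup_n\mathbf P(|\Delta_n|>\zeta)\to-\infty$ for each $\zeta>0$. Then*
$$\log T^*(\varepsilon)\le\frac{1+o(1)}\alpha\Big(\frac\sigma{\varepsilon L}\Big)^\beta .$$

**Proof.** *The test.* Fix $\eta\in(0,1/2)$. There are a point $(u,v)$ and a shift $h\ne0$ with
$$g_*(u,v+h)-g_*(u,v)>\gamma:=(1-\eta)L|h|.$$
By continuity, there are a small box $D$ around that point and numbers $w_0$ and $\zeta>0$ such that $g_*\le w_0-\zeta$ on $D$ and $g_*\ge w_0+\gamma+\zeta$ on $D'=D+(0,h)$.

Put $\lambda=e^{-|h|/\varepsilon}$, and define $x_0$ by $x_0^{\alpha-1}/\sigma^\alpha=1/((1-2\eta)\varepsilon L)$. Consider the disjoint events
$$A_n=\{(U_n,V_n)\in D,\ W_n>w_0+\gamma+x_0\},\qquad B_n=\{(U_n,V_n)\in D',\ W_n>w_0+\gamma+x_0\}.$$
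The test uses $n_0$ windows, with $n_0$ chosen below. It reports "$X\to Y$" if
$$\prod_{n\le n_0}(1+\lambda\mathbf 1_{B_n}-\mathbf 1_{A_n})\ge20 .$$
Let $\mathcal F_n$ be generated by everything up to the end of window $n$.

*Level.* In a member of $\mathcal C_\varepsilon$, write $V_n=V'+N$, where $N$ is the noise variable of $V_n$. By (b) and acyclicity, $N$ is independent of $(\mathcal F_{n-1},U_n,W_n,V')$. By (a), shifting an interval by $h$ changes its probability under the law of $N$ by a factor of at most $1/\lambda$. This is the bound behind the Laplace mechanism of Dwork et al. (2006). It gives
$$\mathbf P(A_n\mid\mathcal F_{n-1})\ge\lambda\,\mathbf P(B_n\mid\mathcal F_{n-1}).$$
The product is therefore a nonnegative supermartingale starting at one. Markov's inequality gives level $0.05$.

*Power.* By the moment condition, there is a compact set that contains the $p$ values of $(X,Y)$ preceding any given window with probability at least $0.99$. Call the window *good* if this happens. The transition densities are positive and continuous. So $\mathbf P((U_n,V_n)\in D'\mid\mathcal F_{n-1})\ge c$ for good windows, with $c>0$ independent of $n$ and $\varepsilon$.

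Let $Q(x)=\mathbf P(\Gamma_n>x)$ and $n_0=\lceil40/(c\lambda Q(x_0))\rceil$. We have $-\log Q(x)\sim(x/\sigma)^\alpha/\alpha$, and $\log(1/\lambda)=o(\varepsilon^{-\beta})$ because $\beta>1$. Hence
$$\log n_0\sim\frac1\alpha\Big(\frac{\sigma}{(1-2\eta)\varepsilon L}\Big)^\beta. \tag{8}$$
With probability $1-o(1)$, all $|\Delta_n|$ with $n\le n_0$ are at most $\zeta$. In that case $A_n$ implies $\Gamma_n>x_0+\gamma$, and $B_n$ is implied by
$$B_n^*=\{(U_n,V_n)\in D',\ \Gamma_n>x_0\}.$$

Since $Q(x_0+\gamma)\le Q(x_0)\exp(-\gamma\inf_{x\ge x_0}\psi'(x))$, we get
$$n_0Q(x_0+\gamma)\le C\exp\Big(\frac{|h|}\varepsilon\Big(1-\frac{1-\eta}{1-2\eta}+o(1)\Big)\Big)\to0 .$$
So with probability $1-o(1)$ no $A_n$ occurs.

Put $p_n=\mathbf P(B_n^*\mid\mathcal F_{n-1})$. By Markov's inequality, at least half of the windows are good with probability at least $0.98$. In that case $\sum_np_n\ge20/\lambda$. Since $\mathbf E(e^{-\mathbf 1_{B_n^*}}\mid\mathcal F_{n-1})\le e^{-p_n/2}$, the variable $\exp\sum_n(p_n/2-\mathbf 1_{B_n^*})$ has mean at most one. Therefore
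$$\mathbf P\Big(\sum_np_n\ge20/\lambda,\ \sum_n\mathbf 1_{B_n^*}<6/\lambda\Big)\le e^{-4}<0.02 .$$

With probability at least $0.96-o(1)$, the product is thus at least $(1+\lambda)^{6/\lambda}\ge e^3>20$. The window length adds only $O(\log(1/\varepsilon))$ to (8). Letting $\eta\to0$ finishes the proof. ∎

**Proof of Theorem 2.** For the upper bound, apply Lemma 4 to windows $[t-p,t]$. Take $W=Y_t$ and $V=X_{t-k_0}$, and let $U$ consist of the other arguments of $g$. Then $g_*=g$, $\Gamma=M_t$ and $\Delta=0$.

For the lower bound, fix $\theta\in(0,1)$ and put $\Lambda=\theta^2/(\varepsilon L_\Sigma)$. Replace the density of $M_t$ by $q_\Lambda$. Repeat the proof of Theorem 1 with $f_j=0$, but use two factors per time point, one for each equation in (3).

For the factor of $X_t$, Lemma 2 gives an admissible scale $\delta_0$ that does not depend on $\varepsilon$.

For the factor $q_\Lambda(y_t-g(\cdot))$, the logarithmic derivative in $x_{t-k}$ is at most $L_k\Lambda$ in absolute value. All other logarithmic derivatives are $O(\Lambda)$. So Lemma 2 allows the scale $\theta/(L_k\Lambda)$ for $x_{t-k}$, and scales of order $1/\Lambda$ for the $y$-coordinates.

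For each $x$-coordinate $v$ and small $\varepsilon$, we then have
$$\varepsilon\sum_a\delta_{a,v}^{-1}\le\varepsilon\Big(\frac{\Lambda L_\Sigma}\theta+\frac{p+1}{\delta_0}\Big)=\theta+O(\varepsilon)<1 .$$
Thus (6) holds with $\varepsilon_v=\varepsilon$ for $X$, and with a small constant multiple of $\varepsilon$ for $Y$.

In the resulting twin, $X$ and $Y$ have no children, so it belongs to $\mathcal C_\varepsilon$. By Lemma 3, its total variation distance from (3) up to time $T$, jointly with the initial values, is at most
$$T\exp\Big(-\frac{1+o(1)}\alpha\Big(\frac{\theta^2\sigma}{\varepsilon L_\Sigma}\Big)^\beta\Big). \tag{9}$$
A test as in Definition 2 requires distance at least $0.85$. Letting $\theta\to1$ gives the claim. The bound (9) does not use the moment condition. ∎

**Proof of Theorem 3.** By rescaling $Y$, we may assume $\sigma=1$. We use the classical factorization behind Szegő's theorem (Grenander and Szegő, 1958). Write $a(z)=a_{k_0}z^{k_0}\prod_i(1-\zeta_iz)$ and put
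$$w(z)=\prod_{|\zeta_i|\le1}(1-\zeta_iz)\prod_{|\zeta_i|>1}(1-z/\bar\zeta_i).$$
Jensen's formula gives $\mathfrak m=|a_{k_0}|\prod_i\max(1,|\zeta_i|)$. Hence $|a|=\mathfrak m|w|$ on the unit circle.

The rational function $y(z)=a(z)/(\mathfrak m\,w(z))=\sum_{i\ge0}y_iz^i$ is analytic beyond the closed unit disc and has modulus one on the circle. So the $y_i$ are real, decay geometrically, and satisfy $\sum_iy_i^2=1$. On the circle, $a\bar y=\mathfrak mw$. Parseval's identity gives, for $j\ge0$,
$$\sum_ka_ky_{k+j}=\frac{\mathfrak m}{2\pi}\int_0^{2\pi}e^{ij\omega}w(e^{i\omega})\,d\omega=\mathfrak m\,\mathbf 1_{\{j=0\}}. \tag{10}$$

*Upper bound.* Put $m=\lceil\varepsilon^{-3}\rceil$ and use windows $[t-p,t+m]$. Let $V=X_t$, $U=(X_{t-1},\dots,X_{t-p})$ and
$$W=\sum_{i=0}^my_i\big(Y_{t+i}-\varphi(Y_{t+i-1},\dots,Y_{t+i-p})\big).$$
Substitute the equation of $Y$. By (10), $X_t$ has coefficient $\mathfrak m$, and $X_{t+1},\dots,X_{t+m-p}$ have coefficient zero. The last $p$ values of $X$ have coefficients that are exponentially small in $m$. The coefficients of $U$ form a vector $\mathbf d$ that does not depend on $m$, for $m\ge p$.

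Complete $\sum_{i\le m}y_iM_{t+i}$ to a standard Gaussian variable $\Gamma$ by adding external Gaussian noise of variance $\sum_{i>m}y_i^2$. Then
$$W=\mathfrak mV+\langle\mathbf d,U\rangle+\Gamma+\Delta,$$
and $\Gamma$ is independent of the whole series $X$ and the past of the window, jointly. The moment condition and Markov's inequality give $\mathbf P(|\Delta|>\zeta)\le C_\zeta e^{-cm}$. Lemma 4 applies with $L=\mathfrak m$ and $\alpha=2$.

*Lower bound.* Fix $L>\mathfrak m$. We first find a real polynomial $u$ with $u(0)=1$ and $|au|<L$ on the circle. This fact is known (see Durand, 1981), and the argument is short. For $|x|\le1$ and $0<\rho<1$,
$$|1-\rho x|^2-\rho^2|1-x|^2=(1-\rho)(1+\rho-2\rho\operatorname{Re}x)\ge0 .$$
Hence $|a(z)/w(\rho z)|\le\mathfrak m\rho^{-p}$ on the circle. Take $\rho$ close to one, and let $u$ be a Taylor polynomial of $1/w(\rho z)$ of high degree.

Put $c=au$, and write $(c*R)_t=\sum_kc_kR_{t-k}$. The Fejér–Riesz theorem states that a nonnegative even trigonometric polynomial equals $|e|^2$ on the circle for some real polynomial $e$. So there are a real polynomial $e$ and a number $\sigma_0>0$ with
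$$|c|^2/L^2+|e|^2+\sigma_0^2=1\quad\text{on the circle.} \tag{11}$$

Define $R_t=0$ for $t\le-p$, and define $R_t$ by $X_t=(u*R)_t$ for $t>-p$. Let $\xi,\xi',\xi''$ be independent two-sided standard Gaussian white noise series, independent of $X$ and of all initial values. Put $S_t=LR_t+\xi_t$. For $t\ge1$, generate $Y$ by
$$Y_t=\varphi(Y_{t-1},\dots,Y_{t-p})+(c*S)_t/L+(e*\xi')_t+\sigma_0\xi''_t. \tag{12}$$
We have $(c*R)_t=(a*X)_t$ for $t\ge1$. By (11), the Gaussian series $c*\xi/L+e*\xi'+\sigma_0\xi''$ is standard white noise. So $(X,Y)$ has the law of the given model.

The series $R$ obeys an autoregression with a tame function and the noise $M^X$. Hence $(R,S)$ is a model of the form (3), with the single lag $0$, slope $L$ and standard Gaussian noise.

Replace $(R,S)$ by its twin from the proof of Theorem 2, keeping all initial values. There $R_t=H_t+N_t$ with $N_t\sim\mathrm{Laplace}(\varepsilon)$. Compute $X=u*R$, and compute $Y$ from (12). By (9), the law of $(X,Y)$ up to time $T$ changes by at most
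$$T\exp\Big(-(1+o(1))\frac{\theta^4}{2\varepsilon^2L^2}\Big). \tag{13}$$

It remains to make $N_t$ the noise variable of $X_t$. Remove $R$, treat $S$ and $\xi'$ as hidden, and introduce a hidden memory series $R'$ with the initial values of $R$:
$$X_t=H_t+\sum_{j\ge1}u_jR'_{t-j}+N_t,\qquad R'_t=X_t-\sum_{j\ge1}u_jR'_{t-j}+\tau\xi'''_t .$$
Here $\xi'''$ is fresh Gaussian white noise and $\tau>0$. This is an additive noise TiMINo. All descendants of $X$ lie in $X$ and $R'$, so it belongs to $\mathcal C_\varepsilon$.

Since $R'_t=H_t+N_t+\tau\xi'''_t$ for $t\ge1$, the observed vector up to time $T$ is perturbed by $\tau$ times an independent Gaussian vector. The unperturbed vector has a density. By continuity of translations in $L^1$, the perturbation vanishes in total variation as $\tau\to0$, for fixed $T$ and $\varepsilon$.

A test as in Definition 2 therefore requires (13) to be at least $0.85$. Letting $\theta\to1$ and $L\to\mathfrak m$ completes the proof. ∎

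## References

- A. Durand (1981). On Mahler's measure of a polynomial. *Proc. Amer. Math. Soc.* 83.
- C. Dwork, F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- R. Edwards and A. Sokal (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38.
- D. Entner and P. Hoyer (2010). On causal discovery from time series data using FCI. *PGM*.
- P. Geiger, K. Zhang, M. Gong, D. Janzing and B. Schölkopf (2015). Causal inference by identification of vector autoregressive processes with hidden components. *ICML*. arXiv:1411.3972.
- K. Genin (2021). Statistical undecidability in linear, non-Gaussian causal models in the presence of latent confounders. *NeurIPS*.
- A. Gerhardus and J. Runge (2020). High-recall causal discovery for autocorrelated time series with latent confounders. *NeurIPS*.
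- U. Grenander and G. Szegő (1958). *Toeplitz Forms and Their Applications*. University of California Press.
- P. Hoyer, S. Shimizu, A. Kerminen and M. Palviainen (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reasoning* 49.
- D. Janzing, J. Peters, J. Mooij and B. Schölkopf (2009). Identifying confounders using additive noise models. *UAI*. arXiv:1205.2640.
- T. N. Maeda and S. Shimizu (2021). Causal additive models with unobserved variables. *UAI*.
- J. Peters, D. Janzing and B. Schölkopf (2012). Causal inference on time series using structural equation models. arXiv:1207.5136.
- T. Pham, T. N. Maeda and S. Shimizu (2026). Causal additive models with unobserved causal paths and backdoor paths. *AISTATS*. arXiv:2502.07646.
- J. Robins, R. Scheines, P. Spirtes and L. Wasserman (2003). Uniform consistency in causal inference. *Biometrika* 90.
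- C. Schultheiss and P. Bühlmann (2024). Assessing the overall and partial causal well-specification of nonlinear additive noise models. arXiv:2310.16502.
- L. Stefanski and R. Carroll (1990). Deconvoluting kernel density estimators. *Statistics* 21.
- M. Tanner and W. Wong (1987). The calculation of posterior distributions by data augmentation. *J. Amer. Statist. Assoc.* 82.
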